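\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Fa}{Fa}
\DeclareMathOperator{\An}{An}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Cover-Free Interventions Are Necessary and Sufficient\\ for Consistently Learning Bounded In-Degree DAGs\\ with Continuous Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

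\begin{document}
\maketitle

\begin{abstract}
Nonparametric algorithms for learning a directed acyclic graph (DAG) from observational and interventional data are usually proved consistent given an oracle for conditional independence. We determine which experiments permit consistency from samples. We assume faithfulness, no latent confounders, access to observational data, and perfect interventions with known targets. The conditional densities are only assumed to be continuous and positive.

We prove that DAGs on $p$ nodes with in-degree at most $d$, where $2\le d\le p-1$, can be learned consistently if and only if the permitted target sets are $(d-1)$-cover-free, that is, their complements form a group testing design. Necessity holds even if the targets and their exact values are chosen adaptively, and even for infinitely differentiable, nearly Gaussian densities. Thus single-node interventions suffice for in-degree two and fail for in-degree three. A family of experiments fixed in advance for all DAGs on $p\geq3$ nodes needs exactly $p$ interventions, whereas $\lceil\log_2p\rceil$ suffice with an oracle. For i.i.d.\ samples with uniformly randomized targets, we also characterize the consistently estimable features of the graph, for every design and every class of DAGs.
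\end{abstract}

\section{Introduction}
\label{sec:intro}

Perturbation experiments are used to learn which variables of a system act directly on which others. The data are often far from Gaussian, so one would like methods that recover the causal DAG without a parametric model. Wang, Solus, Yang and Uhler~\cite{WSYU17} introduced such a method, IGSP, and proved that it recovers the interventional Markov equivalence class under faithfulness. Their theorem, like most later nonparametric guarantees, assumes that conditional independence (CI) queries are answered correctly. With such an oracle, the observational distribution determines the skeleton, and $\lceil\log_2p\rceil$ interventions orient it.

For continuous variables, however, no test can play the role of this oracle unless the distribution is restricted~\cite{SP20,S26}. This leaves open the question behind IGSP: which experiments make it possible to learn a causal DAG consistently and nonparametrically from samples? The impossibility of CI testing does not answer it. Different experiments share the same mechanisms, so they can be checked against each other. An experimenter can also repeat an intervention, or set a variable to a value that was observed earlier. We will see that these options do give additional power.

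In this paper we answer the question for faithful models with continuous positive densities, no latent confounders and perfect interventions. For DAGs of in-degree at most $d\ge2$, the condition is that any $d-1$ nodes can be targeted together while any given further node is left alone (Theorem~\ref{thm:main}). This is the defining property of the cover-free families used in nonadaptive group testing. If it holds, a simple permutation-based algorithm is consistent. If it fails, no experimenter is consistent, however the permitted experiments are combined. For i.i.d.\ samples with uniformly randomized targets, we further determine what can be learned from an arbitrary design under arbitrary prior knowledge of the graph (Theorem~\ref{thm:char}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:results} contains the algorithm and the main theorems. Section~\ref{sec:examples} gives consequences and examples, and Section~\ref{sec:discussion} discusses limitations. The proofs of the theorems are in the Appendix.

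\section{Related Work}
\label{sec:related}

Interventional Markov equivalence was characterized in~\cite{HB12}, and the logarithmic bound on the number of experiments goes back to~\cite{EGS05}. IGSP has been extended to general interventions~\cite{YKU18} and to unknown targets~\cite{SWU20}. Identifiable DAGs can also be recovered with polynomially many CI queries~\cite{SZU24}. In the nonparametric setting, all of these results presuppose correct CI decisions.

Shah and Peters~\cite{SP20} proved that a CI test with valid level over all distributions with a density has no power. Boeken et al.~\cite{BSGM26}, building on~\cite{DP94}, used Baire's theorem to rule out pointwise consistent CI tests of finite precision. Sutherland~\cite{S26} ruled out CI tests that have pointwise asymptotic level and are pointwise consistent, even for continuous densities. These are the closest earlier results, and they concern samples from one distribution. We borrow from them the idea of hiding information in the fine scale of a continuous variable, and the category argument. Our new task is to make a single collection of mechanisms imitate another in all experiments at once. Under quantitative regularity assumptions, consistent CI tests do exist~\cite{NBW21,BFM26}.

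Several algorithms replace conditioning by intervention. Kocaoglu et al.~\cite{KSB17} recover arrows from the ancestral relations in randomly chosen experiments, and Mazaheri et al.~\cite{MZU26} intervene on separating sets. Covering families of interventions appear in~\cite{ABDK18}, for discrete models with latent variables. The second step of our algorithm follows~\cite{KSB17}. We show that an exact covering condition is forced even without confounding, and for graphs that are identifiable from the distributions. Finally, our graphical arguments use Chickering's transformation between DAGs~\cite{C02}, and they give an interventional counterpart to the connectivity theorem of Markham et al.~\cite{MDMS22}.

\section{Preliminaries}
\label{sec:prelim}

{\bf DAGs.} All DAGs have node set $[p]$. We write $\Pa_\G(v)$ for the parents of $v$, $\Fa_\G(v)=\Pa_\G(v)\cup\{v\}$ for its family, and $\An_\G(v)$ for its ancestors, including $v$. We write $\G\le\HH$ if every $d$-separation in $\HH$ also holds in $\G$. The class of DAGs with in-degree at most $d$ is $\DD_d$. The \emph{marginal dependence graph} $U(\G)$ joins two distinct nodes if they have a common ancestor, that is, if they are $d$-connected given the empty set.

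{\bf Models and interventions.} A \emph{$\G$-model} is a tuple $f=(f_v)_{v\in[p]}$ of continuous positive functions on $[0,1]^p$, where $f_v$ depends only on $x_{\Fa_\G(v)}$ and $\int f_v\,dx_v=1$. We call $f_v$ the \emph{mechanism} of $v$. For a target set $I\subseteq[p]$, let $\G^I$ be $\G$ without the arrows into $I$, and put
$$f^I=\prod_{v\notin I}f_v .$$
For fixed $x_I$, this is the density of the other variables after $X_I$ has been set to $x_I$. As a function on the whole cube, it is the density of the distribution $\PP^I$ in which the targets are set to independent uniform variables. The model is \emph{faithful} if every $\PP^I$ is faithful to $\G^I$. Our positive results use faithfulness only for the permitted target sets.

A model is \emph{$\varepsilon$-regular} if its mechanisms are $C^\infty$ on the open cube and take values in $(1-\varepsilon,1+\varepsilon)$. Applying the normal quantile function to each coordinate turns it into a model on $\mathbb R^p$ whose conditional densities are $C^\infty$ and within a factor $1\pm\varepsilon$ of the standard normal density.

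{\bf Procedures.} A \emph{design} is a family $\I$ of permitted target sets with $\emptyset\in\I$. We consider two kinds of procedures, each indexed by $n=1,2,\dots$.
\begin{itemize}
\item A \emph{batch procedure} receives $n$ independent samples from each $\PP^I$, $I\in\I$. This is the sampling scheme of~\cite{HB12,WSYU17}, with uniform randomization.
\item An \emph{adaptive procedure} runs for a finite number of rounds, which may be any function of $n$. In each round it chooses $I\in\I$ and a value $x_I$ on the basis of all earlier data. It then receives one draw from $f^I(x_I,\cdot)$.
\end{itemize}
Procedures are measurable and may use a random seed. Every batch procedure can be run as an adaptive one. A \emph{feature} is a function $\varphi$ on a class $\DD$ of DAGs. A procedure is \emph{consistent} for $\varphi$ on $\DD$ if, for every $\G\in\DD$ and every faithful $\G$-model, it outputs $\varphi(\G)$ with probability tending to one. No uniformity or rate is required.

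{\bf Two statistics.} Marginal independence can be tested consistently. For example, reject if the joint empirical distribution function of a pair differs from the product of its margins by more than $n^{-1/4}$ somewhere. Testing all pairs in the sample from $\PP^I$ gives a graph $\widehat U_I$. Under faithfulness it equals $U(\G^I)$ with probability tending to one.

For a density $g$ on the cube, write $g_{[T]}$ for its marginal on $T$, and let
$$\Delta_{a,b|S}(g)=g_{[S\cup\{a,b\}]}\,g_{[S]}-g_{[S\cup\{a\}]}\,g_{[S\cup\{b\}]} .$$
This function vanishes almost everywhere exactly when $X_a$ and $X_b$ are independent given $X_S$. Let $\hat g$ be an $L^1$-consistent estimate of the observational density, such as a histogram~\cite{DG85}, and put
$$\widehat R(a,b\mid S)=\int\min\{1,|\Delta_{a,b|S}(\hat g)|\}\,dx .$$
The integral is continuous under $L^1$ convergence of the density. Hence $\widehat R$ converges in probability to a constant, which is zero exactly when the CI relation holds. The rate is unknown, so we use $\widehat R$ only to rank relations and never compare it with a threshold.

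\section{Two Characterizations of Consistency}
\label{sec:results}

We first describe the designs from which the whole graph can be learned.

\begin{definition}
A design $\I$ is \emph{$r$-cover-free} if for every node $j$ and every $D\subseteq[p]\setminus\{j\}$ with $|D|\le r$ there is an $I\in\I$ with $D\subseteq I$ and $j\notin I$.
\end{definition}

Algorithm~\ref{alg} uses such a design in two ways. The interventions first give a permutation of the nodes. The observational data then rank the predecessors of each node, so that the parents eventually come first. Finally, the interventions decide where this ranking should be cut.

\begin{algorithm}[t]
\caption{Rank and certify}
\label{alg}
\KwInput{A bound $d\ge2$ and batch samples from a $(d-1)$-cover-free design $\I$.}
\KwOutput{A parent set for each node.}
Compute $\widehat U_I$ for all $I\in\I$\;
Choose a permutation $\pi$ in which $i$ precedes $j$ whenever $i\in I$, $j\notin I$ and $\{i,j\}\in\widehat U_I$ for some $I\in\I$. If there is none, choose $\pi$ arbitrarily\;
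\For{each node $j$, with set of predecessors $S$ in $\pi$}{
Sort the nodes $i\in S$ by decreasing $\widehat R(i,j\mid S\setminus\{i\})$, and let $P_k$ consist of the first $k$\;
For $1\le k\le\min\{d,|S|\}$, let $m$ be the element of $P_k$ that comes first in $\pi$. Choose $I\in\I$ with $P_k\setminus\{m\}\subseteq I$ and $j\notin I$. Call $P_k$ \emph{certified} if all its elements are adjacent to $j$ in $\widehat U_I$\;
Take the largest certified $P_k$ as the parent set of $j$, or $\emptyset$ if there is none\;
}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $2\le d\le p-1$. For every design $\I$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\I$ is $(d-1)$-cover-free.
\item[(b)] Some batch procedure is consistent for the DAG on $\DD_d$.
\item[(c)] Some adaptive procedure is consistent for the number of arrows on $\DD_d$.
\end{enumerate}
When these conditions hold, Algorithm~\ref{alg} is consistent for the DAG on $\DD_d$.
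\end{theorem}

The skeleton, the Markov equivalence class and the $\I$-Markov equivalence class each determine the number of arrows. So the same designs are necessary and sufficient for each of them. Necessity follows from a stronger statement, in which everything about the graph is known except one arrow.

\begin{theorem}
\label{thm:converse}
Let $2\le d\le p-1$ and $0<\varepsilon<1$, and suppose that $\I$ is not $(d-1)$-cover-free. Then there are $\G,\HH\in\DD_d$, with $\HH$ obtained from $\G$ by adding one arrow, such that the following holds. Let $\alpha_n(f)$ be the probability that a given adaptive procedure outputs $\HH$ under the model $f$. If $\alpha_n(q)\to1$ for every faithful $\varepsilon$-regular $\HH$-model $q$, then $\limsup_n\alpha_n(f)=1$ for some faithful $\varepsilon$-regular $\G$-model $f$.
\end{theorem}

In the proof, $d-1$ mediators imitate the missing arrow by carrying a signal in rapid oscillations of their densities. The experimenter can overwrite some of the mediators with arbitrary values, much as faulty processors do in Byzantine communication~\cite{D82}. We arrange that each mediator corrects the errors of all earlier ones and masks the contributions of all later ones. A single untouched mediator then delivers the signal exactly.

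Our second characterization covers designs that are not cover-free, and arbitrary prior knowledge about the graph.

\begin{definition}
Two DAGs $\G$ and $\HH$ are \emph{$\I$-confusable} if (i) $\G\le\HH$ or $\HH\le\G$, and (ii) $U(\G^I)=U(\HH^I)$ for all $I\in\I$.
\end{definition}

\begin{theorem}
\label{thm:char}
Let $\I$ be any design, $\DD$ any class of DAGs on $[p]$, and $\varphi$ any feature on $\DD$. Some batch procedure is consistent for $\varphi$ on $\DD$ if and only if $\varphi(\G)=\varphi(\HH)$ for all $\I$-confusable $\G,\HH\in\DD$.
\end{theorem}

Confusability is not transitive, so the answer depends strongly on the class. Two extreme cases are as follows.

\begin{corollary}
\label{cor:classes}
Let $\I$ be any design.
\begin{enumerate}
\item[(a)] If all DAGs in $\DD$ have the same number of arrows, then some batch procedure is consistent for the $\I$-Markov equivalence class on $\DD$.
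\item[(b)] On the class of all DAGs, some batch procedure is consistent for $\varphi$ if and only if $\varphi(\G)$ is a function of $(U(\G^I))_{I\in\I}$.
\end{enumerate}
\end{corollary}

\section{Consequences and Examples}
\label{sec:examples}

\subsection{Size and Number of Experiments}

{\bf Size.} The design consisting of all sets of at most $k$ nodes is $(d-1)$-cover-free exactly when $k\ge d-1$. So interventions on at most $k\geq1$ nodes at a time permit consistency on $\DD_d$ exactly when $d\le k+1$. In particular, no experimenter who perturbs one variable at a time is consistent for the DAGs on four nodes.

{\bf Number.} A design is $r$-cover-free exactly when the complements of its nonempty sets are the pools of an $r$-disjunct group testing design on $p$ items. The least number of nonempty target sets needed for $\DD_d$ is therefore the group testing number $t(d-1,p)$. It is known~\cite{DR82,DH00} that
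$$\min\Big\{p,\binom{r+2}{2}\Big\}\le t(r,p)\le p,\qquad t(r,p)=O(r^2\log p),$$
and that $t(r,p)\ge c\,r^2\log p/\log r$ for an absolute constant $c>0$, when $r\ge2$ is fixed and $p$ is large. Hence exactly $p$ interventions are needed as soon as $\binom{d+1}{2}\ge p$. This includes the class of all DAGs on $p\ge3$ nodes.

These counts refer to a family fixed in advance. If every target set is permitted and only those actually used are counted, then $4\lceil\log_2p\rceil$ suffice for all DAGs. The sets of nodes with a given value of a given binary digit are $1$-cover-free, so they yield a topological order as in Algorithm~\ref{alg}. Rank all forward pairs together by the statistic in line~4, so that the arrows eventually come first. A pair $(i,j)$ is an arrow exactly when $X_i$ and $X_j$ are dependent under $I=[p]\setminus\{j\}$. Binary search thus finds the end of the arrows in the ranking with at most $2\lceil\log_2p\rceil$ further target sets.

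\subsection{Two Examples}

{\bf Marginal tests alone do not reach the threshold.} Take the arrows $1\to2$, $1\to3$, $2\to4$, $3\to4$, $4\to5$, and add either $2\to5$ or $3\to5$. Both DAGs lie in $\DD_2$. They have the same marginal dependence graph without intervention and under every single-node intervention. This design is $1$-cover-free, so Algorithm~\ref{alg} tells them apart. It does so through the ranking.

{\bf Choosing the values gives additional power.} Let $\G$ consist of $1\to2\to4$ and $1\to3\to4$, let $\HH$ have the extra arrow $1\to4$, and let $\I=\{\emptyset,\{2\},\{3\}\}$. These DAGs are $\I$-confusable, so no batch procedure distinguishes them. Now generate a vector $(x_1,x_1',x_2,x_3,x_4)$ in two ways.
\begin{itemize}
\item Observe $(X_1,X_3)=(x_1',x_3)$. In a new unit, set $X_3=x_3$ and observe $(X_1,X_2,X_4)=(x_1,x_2,x_4)$.
\item Observe $(X_1,X_2)=(x_1,x_2)$. In a new unit, set $X_2=x_2$ and observe $(X_1,X_3,X_4)=(x_1',x_3,x_4)$.
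\end{itemize}
The two densities are $f_1(x_1)f_1(x_1')f_2(x_2\mid x_1)f_3(x_3\mid x_1')$ times $f_4(x_4\mid x_1,x_2,x_3)$ and $f_4(x_4\mid x_1',x_2,x_3)$, respectively. They agree exactly when $f_4$ does not depend on $x_1$. A two-sample test therefore distinguishes $\G$ from $\HH$ consistently. So Theorem~\ref{thm:char} is false for adaptive procedures, and Theorem~\ref{thm:converse} needs its own construction.

\section{Discussion}
\label{sec:discussion}

Given a CI oracle, interventions are needed only to orient edges. For continuous densities without quantitative regularity, they are also needed to decide which edges exist, and the designs that do so are exactly the cover-free ones. This is compatible with the oracle guarantee for IGSP~\cite{WSYU17}. It shows that, for any other design, a consistency guarantee on $\DD_d$ from samples must rest on a further assumption.

Our results concern fixed $p$ and give no rates. The counterexamples in Theorem~\ref{thm:converse} are infinitely differentiable, but their derivatives need not be bounded. A known modulus of continuity restores consistent CI testing~\cite{BFM26}. Two problems remain open here. One is to find the analogue of Theorem~\ref{thm:char} for adaptive procedures. The other is to allow latent confounders or a mixture of discrete and continuous variables.

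\newpage
\appendix
\section*{\LARGE Appendix}

\section{Weak Limits and Faithful Models}

We write $g^N\rightharpoonup g$ if the $g^N$ are uniformly bounded and $\int g^Na\to\int ga$ for every bounded measurable $a$. We use two forms of the Riemann--Lebesgue lemma for a continuous function $g$ on a cube. First, $g(x)e^{2\pi\mathrm{i}\,k\cdot x}\rightharpoonup0$ as the integer vector $k$ tends to infinity. Second, $\int g(x)e^{2\pi\mathrm{i}\,kx_v}dx_v\to0$ as $|k|\to\infty$, uniformly in the other variables.

\begin{lemma}
\label{lem:weak}
Fix a procedure, an index $n$ and an output, and let $\alpha_n(f)$ be the probability of this output under $f$. Let $f^N$ and $q$ be models, possibly for different DAGs. Then $\alpha_n(f^N)\to\alpha_n(q)$ in each of the following cases:
\begin{enumerate}
\item[(a)] the procedure is a batch procedure, and $(f^N)^I\rightharpoonup q^I$ for all $I\in\I$;
\item[(b)] the procedure is adaptive, and $(f^N)^I(x_I,\cdot)\rightharpoonup q^I(x_I,\cdot)$ for all $I\in\I$ and all $x_I$.
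\end{enumerate}
In particular, $\alpha_n$ is continuous in the supremum norm.
\end{lemma}

\begin{proof}
Fix the seed. Let $a_t^N$ and $a_t$ be the probabilities of the output given the first $t$ draws, under $f^N$ and $q$. They coincide after the last draw. Suppose that $a_t^N\to a_t$ pointwise, and fix the first $t-1$ draws. The densities of the next draw satisfy $g^N\rightharpoonup g$, and
$$a^N_{t-1}-a_{t-1}=\int(a_t^N-a_t)\,g^N+\int a_t\,(g^N-g).$$
The first term tends to zero by bounded convergence, and the second by weak convergence. Backward induction gives $a_0^N\to a_0$. Now integrate over the seed.
\end{proof}

We also use the tensor-product Kantorovich polynomials of an integrable function on a cube~\cite{L53}. They converge to the function in $L^1$, and uniformly if it is continuous. The Kantorovich operators preserve positivity and constants, and commute with integration over any variable. Hence they map positive conditional densities to polynomial mechanisms. The interpolation argument in the next lemma is as in~\cite{BFM26}.

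\begin{lemma}
\label{lem:faithful}
The faithful $\G$-models are open among all $\G$-models in the supremum norm. There is a polynomial $\G$-model $f^*$ such that, for every $\G$-model $f$, the model $(1-t)f+tf^*$ is faithful for all but finitely many $t\in[0,1]$.
\end{lemma}

\begin{proof}
Faithfulness consists of finitely many conditions $\Delta_{a,b|S}(f^I)\not\equiv0$, one for each $I$ and each $d$-connection $(a,b\mid S)$ of $\G^I$. Each condition is open.

Each condition also holds for some polynomial model. To see this, take a linear Gaussian model faithful to $\G^I$~\cite[Theorem 3.2]{SGS00}, scaled so that the variables in $I$ are standard normal. Map it to the cube by the normal distribution function, and replace the conditional densities by their Kantorovich polynomials. Along a subsequence they converge almost everywhere. By Scheff\'e's lemma the joint densities converge in $L^1$, and hence so do their marginals. Therefore $\Delta_{a,b|S}$ cannot vanish for all the approximations.

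Under convex combination of mechanisms, each value of $\Delta_{a,b|S}(f^I)$ is a polynomial in the weights. So a generic convex combination $f^*$ of these finitely many models is faithful. On the segment from $f$ to $f^*$, each condition holds at $t=1$, and thus fails for only finitely many $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}

Since $\I$ is not $(d-1)$-cover-free and $p\ge d+1$, we can label the nodes so that $D=\{2,\dots,d\}$ and $j=d+1$ satisfy
\begin{equation}
\label{eq:uncovered}
j\in I\quad\text{or}\quad D\setminus I\ne\emptyset\qquad\text{for every }I\in\I .
\end{equation}
Let $\HH$ have all arrows $a\to b$ with $1\le a<b\le j$, and no others. Let $\G$ be $\HH$ without $1\to j$.

Put $\xi(x)=2x-1$. Let $\kappa_2,\dots,\kappa_d$ be smooth, nonnegative and nonconstant functions on $[0,1]$, and put $\beta(x)=\xi(x_j)\prod_{v\in D}\kappa_v(x_v)$. For a $\G$-model $f$ and small $\eta>0$, let $q(f,\eta)$ be the $\HH$-model obtained by replacing $f_j$ with $f_j+\eta\,\xi(x_1)\beta$.

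\begin{lemma}
\label{lem:perturb}
Let $f'$ be a faithful $\G$-model, and let $f^t$ have mechanisms $(1-t)f'_v+t$. There are arbitrarily small $t>0$ such that $q(f^t,\eta)$ is a faithful $\HH$-model for all sufficiently small $\eta>0$.
\end{lemma}

\begin{proof}
Let $a<b$ be $d$-connected given $S$ in $\HH^I$. We claim that they are adjacent or have a common child in $S$. If they are not adjacent, then $b\in I$. An active path then leaves $b$ through a child, and it cannot be directed all the way to $a$. Its first collider is in $S$ or has a descendant in $S$. This node of $S$ is larger than $b$ and lies outside $I$, so it is a child of both $a$ and $b$.

Consequently, a $d$-connection of $\HH^I$ that fails in $\G^I$ has $j\notin I$, and is of the form $(1,j\mid S)$, or $(1,v\mid S)$ with $v\in D$ and $j\in S$. For such a triple, the values of $\Delta(q(f^t,\eta)^I)$ are polynomials in $(t,\eta)$. At $t=1$ the density is $1+\eta\,\xi(x_1)\beta$, and every marginal that omits $1$ or $j$ equals one. In the first case, $\Delta$ is then a nonzero multiple of $\eta\,\xi(x_1)\xi(x_j)\prod_{u\in S\cap D}\kappa_u(x_u)$. In the second case, it is a nonzero multiple of the same product times $\kappa_v(x_v)-\int\kappa_v$. So for each triple one of the polynomials is nonzero.

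For all but finitely many $t$, these polynomials remain nonzero as polynomials in $\eta$, and so have no small positive root. The dependences required by the graphs $\G^I$ persist for small $t$ and $\eta$ by openness.
\end{proof}

We now describe how the mediators carry the signal. Introduce angles $\theta_{l,m}\in\mathbb R/2\pi\mathbb Z$ for $2\le l\le m\le d$, and say that node $l$ \emph{owns} $\theta_{l,m}$. Given constants $C_2,\dots,C_d>0$, put $Y_1=0$ and, for $m\in D$,
$$\chi_m=\sqrt2\cos(\theta_{2,m}+\dots+\theta_{m,m}),\qquad Y_m=Y_{m-1}+C_m\chi_m,\qquad\tau_m=\frac{(\xi(x_1)-Y_{m-1})\,\chi_m}{C_m}.$$
For any $\delta\in(0,1)$, choosing $C_2,\dots,C_d$ large in turn ensures that $|\tau_m|\le\delta$ for all $m$. Let $w:[0,1]\to[0,1]$ be smooth and equal to one on the support of $\kappa_2$. For a $\G$-model $f$, define functions of $(x,\theta)$ by
$$F_m=f_m\,(1+w(x_2)\tau_m)\quad(m\in D),\qquad F_j=f_j+\eta\beta Y_d,\qquad F_v=f_v\quad\text{otherwise}.$$

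\begin{lemma}
\label{lem:relay}
Let $I\in\I$. Fix $x$ and arbitrary values of the angles owned by $D\cap I$. The uniform average of $\prod_{v\notin I}F_v$ over the remaining angles equals $q(f,\eta)^I(x)$.
\end{lemma}

\begin{proof}
The factor $1+w\tau_m$ involves only $\theta_{m,m}$ and angles owned by earlier nodes, and its average over $\theta_{m,m}$ is one. So $\prod_{m\in D\setminus I}(1+w\tau_m)$ is a probability density for the remaining angles. This proves the lemma when $j\in I$.

Let $j\notin I$, and let $\mathbb E$ denote expectation under this density. The average in question is
$$\big(f_j+\eta\beta\,\mathbb EY_d\big)\prod_{v\notin I\cup\{j\}}f_v .$$
We may assume that $\beta(x)\ne0$, so that $w(x_2)=1$. By~\eqref{eq:uncovered}, the set $D\setminus I$ has a largest element $m$. The uniform averages of $\chi_m$ and $\chi_m^2$ over $\theta_{m,m}$ are $0$ and $1$. Hence, given the angles owned by earlier nodes, $Y_m$ has expectation
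$$Y_{m-1}+\big(\xi(x_1)-Y_{m-1}\big)=\xi(x_1).$$
For $m'>m$, the angle $\theta_{m,m'}$ occurs in no $\tau_l$ with $l\le m$. It is therefore uniform and independent of all other angles, and $\mathbb E\chi_{m'}=0$. Thus $\mathbb EY_d=\xi(x_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\X$ be the set of $\G$-models whose mechanisms take values in $(1-\varepsilon,1+\varepsilon)$ and are $C^\infty$ on $\{x\in[0,1]^p:x_2>0\}$. These models are $\varepsilon$-regular. Let $|\cdot|_k$ be the supremum norm plus the $C^k$ norm on $\{x_2\ge1/k\}$, for $k\geq2$. With these norms, $\X$ is an open subset of a closed affine subspace of a Fr\'echet space, so it is a Baire space. By Lemma~\ref{lem:faithful}, its faithful members form a dense open set. By Lemma~\ref{lem:weak}, the sets
$$\mathcal E_L=\{f\in\X:\ \alpha_n(f)\le1-1/L\text{ for all }n\ge L\}$$
are closed. We show that each has empty interior. Baire's theorem then gives a faithful model outside all of them, which proves the theorem.

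Suppose that $\mathcal E_L$ contains a nonempty open $|\cdot|_k$-ball $O$ of $\X$. Choose $\kappa_2$ and $w$ with support in $(0,1/k)$. By Lemma~\ref{lem:perturb} there is an $f\in O$ such that $q=q(f,\eta)$ is faithful and $\varepsilon$-regular for all small $\eta>0$. Take a small $\delta$, then the constants $C_m$, and then $\eta$ so small that also $|\eta\beta Y_d|\le\delta$.

Let $F_v^N$ be obtained from $F_v$ by substituting $\theta_{l,m}=2\pi N^mx_l$. It depends only on $x_{\Fa_\G(v)}$. In particular $F_j^N$ does not involve $x_1$, and $\int F_j^N\,dx_j=1$ because $\int\xi=0$. For $m\in D$, the error $e_m^N=\int(F_m^N-f_m)\,dx_m$ tends to zero uniformly by the Riemann--Lebesgue lemma. Put
$$f_2^N=F_2^N-e_2^N\,\frac{w(x_2)}{\int w},\qquad f_m^N=F_m^N-e_m^N\quad(3\le m\le d),\qquad f_v^N=F_v^N\quad\text{otherwise}.$$
For $m\ge3$ the error $e_m^N$ contains the factor $w(x_2)$. So every $f_v^N-f_v$ is smooth, vanishes on $\{x_2\ge1/k\}$, and is bounded by $2\delta+o(1)$. If $\delta$ was chosen small enough, then $f^N\in O$ for all large $N$.

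Fix $I\in\I$ and $x_I$. The product $\prod_{v\notin I}F_v$ is a trigonometric polynomial in $\theta$ with coefficients continuous in $x$. Consider a character that involves an angle owned by some $l\notin I$. After the substitution, its frequency in $x_l$ is a nonconstant polynomial in $N$, so its term tends weakly to zero. By Lemma~\ref{lem:relay}, the other terms add up to $q^I$, whatever the values of the angles owned by $D\cap I$. Hence $(f^N)^I(x_I,\cdot)\rightharpoonup q^I(x_I,\cdot)$.

Lemma~\ref{lem:weak}(b) now gives $\alpha_n(q)\le1-1/L$ for all $n\ge L$. This contradicts $\alpha_n(q)\to1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Clearly (b) implies (c), and Theorem~\ref{thm:converse} shows that (c) implies (a). Assume (a), and run Algorithm~\ref{alg} on a faithful $\G$-model with $\G\in\DD_d$. With probability tending to one, $\widehat U_I=U(\G^I)$ for all $I\in\I$, and $\widehat R$ is larger on every $d$-connected triple of $\G$ than on every $d$-separated triple. We work on this event.

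A target $i\in I$ is adjacent to $j$ in $U(\G^I)$ only if it is an ancestor of $j$. Conversely, for every arrow $i\to j$ some $I\in\I$ contains $i$ and not $j$, and then $\{i,j\}\in U(\G^I)$. So the permutation in line~2 exists and is a topological order of $\G$. For the predecessors $S$ of $j$, a node $i\in S$ is $d$-connected to $j$ given $S\setminus\{i\}$ exactly when $i\to j$. The parents of $j$ thus come first in the ranking.

If $k\le|\Pa_\G(j)|$, then $P_k$ consists of parents of $j$, and it is certified. Otherwise $P_k\supsetneq\Pa_\G(j)$. Let $m$ and $I$ be as in line~5. All parents of $j$ other than $m$ lie in $I$. There are two cases.
\begin{itemize}
\item Suppose that $m\notin\Pa_\G(j)$. Then $\An_{\G^I}(j)=\Fa_\G(j)$, and all these nodes come after $m$. So $m$ and $j$ have no common ancestor in $\G^I$.
\item Suppose that $m\in\Pa_\G(j)$, and take $i\in P_k\setminus\Pa_\G(j)$. Then $i\in I$, and $i$ comes after $m$. Since $\An_{\G^I}(j)\subseteq\Fa_\G(j)\cup\An_\G(m)$, the source $i$ of $\G^I$ is not an ancestor of $j$. So $i$ and $j$ have no common ancestor in $\G^I$.
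\end{itemize}
In both cases $P_k$ is not certified. Hence the algorithm returns $\G$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:char}}

We first connect confusable DAGs by elementary moves. We then show that models can be imitated across each move.

\subsection{A Sequence of Moves}

Write $\G\sim\HH$ if $U(\G^I)=U(\HH^I)$ for all $I\in\I$. An arrow $y\to z$ is \emph{covered} if $\Pa(z)=\Fa(y)$. We call it \emph{neutral} if it is covered and no $I\in\I$ contains exactly one of $y$ and $z$. Reversing a neutral arrow changes each $\G^I$, $I\in\I$, by a covered reversal or not at all. It therefore preserves the $\I$-Markov equivalence class~\cite[Theorem 10]{HB12} and the class under $\sim$.

Fix a class under $\sim$, and let $N_I[v]$ be the closed neighborhood of $v$ in the common graph $U(\G^I)$. Call an arrow $x\to y$ \emph{admissible} if $N_I[x]\subseteq N_I[y]$ for all $I\in\I$ with $y\notin I$. Every arrow of every DAG in the class is admissible. Conversely, adding an admissible arrow to such a DAG, without creating a cycle, gives a DAG in the class. Indeed, suppose that $r$ is a common ancestor of $a$ and $b$ in the new DAG after intervening on $I$. Then $N_I[r]\subseteq N_I[a]\cap N_I[b]$, and so $b\in N_I[r]\subseteq N_I[a]$.

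\begin{lemma}
\label{lem:moves}
If $\G\le\HH$ and $\G\sim\HH$, then $\G$ can be transformed into $\HH$ by arrow additions and reversals of neutral arrows, without leaving its class under $\sim$.
\end{lemma}

\begin{proof}
Chickering~\cite[Theorem 4 and algorithm \textsc{Apply-Edge-Operation}]{C02} constructs a finite sequence of DAGs from $\G$ to $\HH$ with steps of the following kinds. Either an arrow of $\HH$ is added, or an arrow $y\to z$ of the current DAG is selected such that $z\to y$ is in $\HH$. In the latter case, the step reverses $y\to z$ if it is covered. Otherwise it adds $x\to z$ for a parent $x$ of $y$, or adds $x\to y$ for a parent $x\neq y$ of $z$.

Suppose that the current DAG is in the class. The arrows of $\HH$ are admissible, so we need only consider a selected arrow $y\to z$. Suppose that $y\in I$ and $z\notin I$ for some $I\in\I$. Then $z\in N_I[y]$. As $y$ is a source of $\HH^I$, it is an ancestor of $z$ in $\HH$, which contradicts $z\to y$. The case $z\in I$, $y\notin I$ is symmetric. So every reversal is neutral. Moreover, both $y\to z$ and $z\to y$ are admissible, so $N_I[y]=N_I[z]$ whenever $I$ avoids $y$ and $z$. Hence $x\to y$ is admissible if and only if $x\to z$ is, and every added arrow is admissible.
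\end{proof}

\subsection{Imitation across One Move}

An \emph{atom} is a product $\prod_va_v(x_v)$ of continuous functions with $|a_v|\le1$. For $0<s\le1$ let
$$\|g\|_s=\inf\Big\{\sum_k|\lambda_k|^s:\ g=\sum_k\lambda_ka^{(k)}\text{ for a sequence of atoms }a^{(k)}\Big\}.$$
If $g$ depends only on $x_S$, the atoms can be taken to depend only on $x_S$, by fixing the other variables. This quantity is countably subadditive and submultiplicative, and it does not increase when a variable is integrated out. It also satisfies
$$\|cg\|_s=|c|^s\|g\|_s,\qquad\sup|g|^s\le\|g\|_s,\qquad\|g\|_s\le\|g\|_{s/p}^{\,p}.$$
Call $g$ \emph{smooth} if it is $C^\infty$ on a neighborhood of the closed cube. Then $\|g\|_s<\infty$ for all $s$, because $g$ has a smooth periodic extension, whose Fourier coefficients decay faster than any power.

Fix a batch procedure, an output with probabilities $\alpha_n$, and an integer $L$. Let $\F$ be the set of models $f$, for all DAGs, with $\alpha_n(f)\le1/2$ for all $n\ge L$. Membership in $\F$ depends only on $(f^I)_{I\in\I}$. By Lemma~\ref{lem:weak}(a), it is preserved under weak limits of these densities. We call $\F$ \emph{$\G$-large} if there are a smooth $\G$-model $f$, an $s\in(0,1]$ and a $\rho>0$ such that $\F$ contains every $\G$-model $g$ with $\max_v\|g_v-f_v\|_s<\rho$.

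\begin{lemma}
\label{lem:reverse}
Let $\HH$ be obtained from $\G$ by reversing a neutral arrow $y\to z$. If $\F$ is $\G$-large, then it is $\HH$-large.
\end{lemma}

\begin{proof}
An $\HH$-model $q$ defines a $\G$-model $g$ by $g_y=\int q_yq_z\,dx_z$ and $g_z=q_yq_z/g_y$, with the other mechanisms unchanged. This is a bijection that preserves smoothness in both directions. Neutrality gives $g^I=q^I$ for all $I\in\I$. For smooth positive $a$ and small $\|b\|_s$, the geometric series gives
$$\|(a+b)^{-1}-a^{-1}\|_s\le\sum_{k\ge1}\|a^{-1}\|_s^{k+1}\|b\|_s^k .$$
So $q\mapsto g$ is continuous in $\|\cdot\|_s$ at every smooth model, and the lemma follows.
\end{proof}

Now let $\HH$ be $\G$ with an added arrow $i\to j$, and suppose that $\G\sim\HH$. A \emph{diagram} is a set $T\ni j$ of nodes, together with continuous functions $u_v$ of $x_{\Fa_\G(v)}$ for $v\in T$, such that:
\begin{enumerate}
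\item[(D1)] $T$ is connected when nodes with intersecting $\G$-families are joined;
\item[(D2)] every $v\in T$ has a $\G$-child in $T$ or satisfies $\int u_v\,dx_v=0$.
\end{enumerate}

\begin{lemma}
\label{lem:diagrams}
Let $g$ be a $\G$-model with $\|g_v\|_s\le M$ for all $v$. Let $q$ be an $\HH$-model that agrees with $g$ except at $j$, and suppose that $\|q_j-g_j\|_s<\gamma$. Then there are countably many diagrams $(T_c,u_{c,\cdot})$ and numbers $\lambda_c\ge0$ such that, for every $J\in\I$,
\begin{equation}
\label{eq:diagrams}
q^J=g^J+\sum_c\lambda_c\,\one[T_c\cap J=\emptyset]\prod_{v\in T_c}u_{c,v}\prod_{v\notin J\cup T_c}g_v .
\end{equation}
Moreover $\|u_{c,v}\|_s\le M'$ and $\sum_c\lambda_c^s\le M'\gamma$, where $M'$ depends only on $M$ and $p$.
\end{lemma}

\begin{proof}
Put $h=q_j-g_j$. For $I\in\I$ with $j\notin I$, define
$$A_I=\An_{\G^I}(j)\setminus I,\qquad W_I=\An_{\HH^I}(j)\setminus I,\qquad B_I=\An_{\G^I}(j)\cap I=\An_{\HH^I}(j)\cap I .$$
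The two expressions for $B_I$ agree, because both equal $N_I[j]\cap I$. We have $A_I\subseteq W_I$. All $\HH$-parents of nodes in $W_I$ lie in $W_I\cup B_I$, and every node of $B_I$ has a $\G$-child in $A_I$.

\emph{Step 1: one target set.} Fix such an $I$ and drop the subscripts. We construct diagrams with $A\subseteq T\subseteq W$ and real coefficients $\lambda$ such that
\begin{equation}
\label{eq:single}
h\prod_{v\in W\setminus\{j\}}g_v=\sum\lambda\prod_{v\in T}u_v\prod_{v\in W\setminus T}g_v .
\end{equation}
Expand $h$ in atoms $a=\prod_va_v$ in the variables $\Fa_\HH(j)$. As $\int h\,dx_j=0$, we may replace each $a_j$ by $(a_j-\int a_j)/2$ and double its coefficient. Thus $\int a_j=0$.

Process the nodes $v\in W\setminus A$ in reverse topological order. In each current term, put $\mu=\int a_vg_v\,dx_v$ and split
$$a_vg_v=(a_v-\mu)g_v+\mu g_v .$$
In the first part, \emph{mark} $v$ and set $u_v=(a_v-\mu)g_v$. This function has integral zero in $x_v$. In the second part, expand $\mu$ in atoms in the variables $\Pa_\G(v)$ and absorb them into $a$. In both parts, the remaining atom involves no processed variable, and its factor $a_j$ is unchanged. Since $\|\mu\|_s\le M$, each node multiplies $\sum|\lambda|^s$ by at most $M+2$.

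At the end, the atom of each term involves only $x_{A\cup B}$. Set $u_j=a_j$, and $u_v=a_vg_v$ for $v\in A\setminus\{j\}$. For $b\in B$, multiply $a_b$ into the function $u_v$ of one $\G$-child $v\in A$ of $b$. Let $T$ consist of $A$, the marked nodes, and the $\G^I$-ancestors of the marked nodes outside $I$. Set $u_v=g_v$ at the nodes of $T$ where no function has been defined yet. This gives~\eqref{eq:single}.

Condition (D2) holds because $j$ and the marked nodes have integral zero, while every other node of $T$ has a child in $T$. For (D1), note that $A$ is connected. Given $v\in T\setminus A$, take a directed path in $\G^I$ from a source $r$ to $v$. All its nodes outside $I$ lie in $T$. The node $r$ is an ancestor of $j$ in $\HH^I$, so $r\in N_I[j]$. Since $r$ is a source of $\G^I$, it is also an ancestor of $j$ in $\G^I$. If $r\in A$, the path connects $v$ to $A$. If $r\in B$, the second node of the path shares the parent $r$ with a node of $A$.

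\emph{Step 2: all target sets.} Say that $J\in\I$ \emph{matches} $I$ if $J\cap A_I=\emptyset$ and $B_I\subseteq J$. This holds exactly when $j\notin J$ and $(A_J,B_J)=(A_I,B_I)$. So matching is an equivalence relation on the sets in $\I$ that avoid $j$.

If $J$ matches $I$, then $J\cap W_I=\emptyset$. Otherwise, take a directed path of $\HH$ inside $W_I$ from a node of $J$ to $j$. Its last node in $J$ lies in $B_J=B_I\subseteq I$, which is impossible. Therefore, whenever $A_I\subseteq T\subseteq W_I$,
\begin{equation}
\label{eq:match}
\one[J\text{ matches }I]=\one[T\cap J=\emptyset]\,\one[B_I\subseteq J]=\sum_{C\subseteq B_I}(-1)^{|C|}\,\one[(T\cup C)\cap J=\emptyset].
\end{equation}

Choose one $I$ from each equivalence class. For each term of~\eqref{eq:single} and each $C\subseteq B_I$, extend the diagram to $T\cup C$ by $u_b=g_b$ for $b\in C$, and give it the coefficient $(-1)^{|C|}\lambda$. It is still a diagram, because each $b\in C$ has a child in $A_I$. Absorb the sign of the coefficient into $u_j$.

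If $j\in J$, then $q^J=g^J$ and all indicators in~\eqref{eq:diagrams} vanish. If $j\notin J$, then by~\eqref{eq:match} only the class of $J$ contributes to the sum. By~\eqref{eq:single}, its contribution is $h\prod_{v\notin J\cup\{j\}}g_v=q^J-g^J$. The bounds follow, since there are at most $2^p$ choices each of $I$ and $C$.
\end{proof}

\begin{lemma}
\label{lem:add}
Let $\HH$ be $\G$ with an added arrow $i\to j$, and let $\G\sim\HH$. If $\F$ is $\G$-large, then it is $\HH$-large.
\end{lemma}

\begin{proof}
Let $f$, $s$ and $\rho$ witness that $\F$ is $\G$-large. Note that $f$ is also a smooth $\HH$-model. Let $q$ be any $\HH$-model with $\max_v\|q_v-f_v\|_{s/p}<\gamma\le1$. We show that $q\in\F$ if $\gamma$ is small enough. Implied constants depend only on $f$, $s$ and $p$.

Let $g$ be the $\G$-model with $g_j=f_j$ and $g_v=q_v$ for $v\ne j$. Apply Lemma~\ref{lem:diagrams} with exponent $s/p$. Then $\sum_c\lambda_c^{s/p}=O(\gamma)$, and we may assume that all $\lambda_c\le1$.

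A \emph{link} consists of a diagram $c$, an unordered pair of distinct endpoints $v,v'\in T_c$, and a node $m\in\Fa_\G(v)\cap\Fa_\G(v')$. Number all links by distinct positive integers $e$, and attach to link $e$ the function $\sqrt2\cos(2\pi3^eNx_m)$. Let $\omega^N_{c,v}$ be the product of these functions over the links of $c$ with endpoint $v$. It has at most $p^2$ factors. Define
$$f_v^N=g_v+\sum_{c:\,v\in T_c}\lambda_c^{1/|T_c|}\Big(u_{c,v}\,\omega^N_{c,v}-\int u_{c,v}\,\omega^N_{c,v}\,dx_v\Big).$$
The series converges absolutely, uniformly in $x$ and $N$, and
$$\|f_v^N-f_v\|_s\le\|g_v-f_v\|_s+O\Big(\sum_c\lambda_c^{s/p}\Big)=O(\gamma).$$
Each $f^N_v$ depends only on $x_{\Fa_\G(v)}$ and has integral one in $x_v$. So for small $\gamma$, every $f^N$ is a $\G$-model in $\F$. It remains to show that $(f^N)^J\rightharpoonup q^J$ for $J\in\I$. We use that a finite sum $\sum_ek_e3^e$ with integers $|k_e|\le2$ vanishes only if all $k_e$ do.

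The subtracted integrals are negligible. If $v$ has no child in $T_c$, then $\omega^N_{c,v}$ does not involve $x_v$, and the integral is zero by (D2). If $v$ has a child in $T_c$, then some link at $v$ has $m=v$. All frequencies of $\omega^N_{c,v}$ in $x_v$ are then nonzero multiples of $N$, so the integral tends to zero uniformly.

Drop these integrals and expand $\prod_{v\notin J}f_v^N$. By uniform summability, we may take limits term by term. In each term, every $v\notin J$ selects either $g_v$ or one diagram. A link of $c$ contributes one cosine for each of its endpoints that selects $c$. If some link contributes exactly one cosine, then the product of all cosines has no constant Fourier term, and the term tends weakly to zero.

In every other term, (D1) shows that a selected diagram $c$ is selected by all of $T_c$, so that $T_c\cap J=\emptyset$. Since every diagram contains $j$, at most one is selected. The product of its cosines is $\prod_e2\cos^2(2\pi3^eNx_{m(e)})$, which tends weakly to one. So the limit of $(f^N)^J$ is the right side of~\eqref{eq:diagrams}, namely $q^J$.
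\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that a batch procedure is consistent for $\varphi$, although $\G,\HH\in\DD$ satisfy $\G\le\HH$, $\G\sim\HH$ and $\varphi(\G)\ne\varphi(\HH)$. Let $\alpha_n$ be the probability of the output $\varphi(\HH)$. In the supremum norm, the faithful $\G$-models form a nonempty open subset of a closed affine subspace of a Banach space. They are covered by the relatively closed sets $\{\alpha_n\le1/2\text{ for all }n\ge L\}$. By Baire's theorem one of these sets has nonempty interior, and the interior contains a polynomial model. Since $\sup|g|\le\|g\|_1$, the corresponding $\F$ is $\G$-large.

By Lemmas~\ref{lem:moves}, \ref{lem:reverse} and~\ref{lem:add}, $\F$ is also $\HH$-large, say around the smooth model $f$. Take $f^*$ from Lemma~\ref{lem:faithful} for $\HH$. For a suitable small $t>0$, the model $(1-t)f+tf^*$ is a faithful $\HH$-model in $\F$. This contradicts consistency.

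Conversely, any two DAGs that are not confusable can be distinguished consistently. If $\G\not\sim\HH$, use the graphs $\widehat U_I$. Otherwise, neither $\G\le\HH$ nor $\HH\le\G$. Then one triple is $d$-separated in $\G$ but not in $\HH$, and another is $d$-separated in $\HH$ but not in $\G$. Select the DAG whose $d$-separated triple has the smaller value of $\widehat R$.

Suppose now that $\varphi$ agrees on confusable pairs. Run these comparisons on all pairs in $\DD$ with different values of $\varphi$, and output the value of $\varphi$ at any DAG that wins all its comparisons. With probability tending to one, the true DAG wins all its comparisons. It then qualifies, and no DAG with a different value of $\varphi$ does.
\end{proof}

\section{Proof of Corollary~\ref{cor:classes}}

(a) If two confusable DAGs have the same number of arrows, then the sequence in Lemma~\ref{lem:moves} contains only reversals of neutral arrows. So the two DAGs are $\I$-Markov equivalent, and Theorem~\ref{thm:char} applies.

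(b) Sufficiency follows from the consistency of the graphs $\widehat U_I$. For necessity, by Theorem~\ref{thm:char} it is enough to join any $\G\sim\HH$ by a chain of confusable pairs. Let $\sigma_I(v)$ be the set of sources among the ancestors of $v$ after intervening on $I$. These sets determine the marginal dependence graph, since two nodes are adjacent in it exactly when their sets intersect. For a node $v\notin I$ that is not a source,
\begin{equation}
\label{eq:sigma}
\sigma_I(v)=\bigcup_{u\in\Pa(v)}\sigma_I(u).
\end{equation}

We first make the sources agree. Let $a$ be a source of $\G$ that is not a source of $\HH$. The set $N_\emptyset[a]$ consists of the descendants of $a$ in $\G$, together with $a$, so it is a clique. Distinct sources are never adjacent in a marginal dependence graph. Hence $a$ has a unique source ancestor $r$ in $\HH$, and $r$ is a proper descendant of $a$ in $\G$.

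Let $I\in\I$ with $a\notin I$. Then $a$ is adjacent to no target in $U(\G^I)$. It follows that no $\HH$-ancestor of $a$ lies in $I$, since the last target on a directed path to $a$ would be adjacent to $a$. So $r\notin I$ and $\sigma_I(a)=\{r\}$ in $\HH$. By symmetry, $r\notin I$ implies $a\notin I$.

Now add $r\to a$ to $\HH$ if it is absent, and then delete all other arrows into $a$. By~\eqref{eq:sigma}, neither operation changes any set $\sigma_I(v)$ with $I\in\I$. The arrow $r\to a$ is now neutral. Reversing it replaces the source $r$ by $a$. Since $r$ is not a source of $\G$, repeating this step makes every source of $\G$ a source of $\HH$. The two sets of sources are then equal, because every node lies in $N_\emptyset[a]$ for some source $a$ of $\G$.

At this point $\G$ and $\HH$ have the same sets $\sigma_I(v)$, as $\sigma_I(v)$ consists of the sources in $N_I[v]$. Let $v_1,\dots,v_p$ be a topological order of $\G$. Start from $\HH$. For $t=1,\dots,p$, enlarge the parent set of $v_t$ to $\Pa_\HH(v_t)\cup\Pa_\G(v_t)$, and then reduce it to $\Pa_\G(v_t)$. The graphs at stage $t$ are acyclic: the nodes $v_1,\dots,v_{t-1}$ receive only their arrows from $\G$, and all arrows among the other nodes belong to $\HH$. By~\eqref{eq:sigma} and induction along a topological order, all these graphs have the same sets $\sigma_I(v)$. Of any two consecutive graphs, one is a subgraph of the other, so they are confusable. The last graph is $\G$.\hfill$\square$

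\end{document}
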